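\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tmin}{t_{\min}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Length and Complexity of Non-Degenerate Paths in\\ Graduated Optimisation with Score-Based Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graduated optimisation with a score-based prior solves a linear inverse problem by following a local minimiser while the smoothing is removed. For general priors, existing theory gives stationary points, but does not say where this path goes or whether it ends at a global minimiser. In this work, we study branches of non-degenerate minimisers, for exact scores, drift-free Gaussian smoothing and a constant regularisation parameter. We show that such a branch is controlled by its final, suitably normalised, objective value $H$. For every prior, operator and dimension, its scale-invariant length per halving of the smoothing level is at most $C_H\log^{8H}(e/\mu)$, where $\mu$ bounds the rescaled Hessian from below. An exponent linear in $H$ is necessary. For finitely supported priors, whether a non-degenerate path attains the value $H$ can be decided, up to a gap of $1/2$, in time $S^{\mathrm{poly}(H)}$ on inputs of $S$ bits. This is quasi-polynomial for an equally weighted training set containing an image that fits the data. Without a bound on $H$ the question is PSPACE-complete, even if only two images fit the data and the global minimiser is known.
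\end{abstract}

\section{Introduction}
In a linear inverse problem an image $x\in\R^n$ has to be reconstructed from data
\begin{equation}
y=Ax+\text{noise}.
\end{equation}
The variational approach minimises the sum of a data misfit and a regulariser. When the regulariser is the negative log-density of a generative model, the objective has many local minima. Score-based generative models (SGMs) \cite{song} suggest a remedy, since they provide the prior at every level of Gaussian smoothing. One can start at a level where the objective is convex and follow its minimiser as the smoothing is reduced. This form of graduated optimisation \cite{blake} was introduced by Kobler and Pock \cite{kobler} and analysed by Fernsel, Kereta and Denker \cite{fkd}.

The latter authors prove that the limit points of a gradient-like variant are stationary, and they examine numerically how often the global minimum is reached. Later results for non-convex annealed schemes also concern stationary points \cite{hurault,park}. Global guarantees rely on further structure, such as log-concavity \cite{pesme}, restricted isometries \cite{leong} or nested convex basins \cite{hazan}. The usual bounds for numerical continuation depend polynomially on the condition number along the path, see e.g.\ \cite{beltran}. Two questions remain. How complicated can the path be, and can one tell whether it leads to a global minimiser?

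In this work, we answer both questions in the case most favourable to the method, in which the minimiser stays non-degenerate and the scores are exact. The decisive quantity is the objective value $H$ at the end of the path. It bounds the number of nearly flat directions at \emph{every} earlier smoothing level. This has the following consequences.
\begin{itemize}[itemsep=1pt]
\item The length of the path has a bound that is independent of the dimension, the prior and the operator, and is only polylogarithmic in the conditioning for fixed $H$ (Theorem~\ref{thm:length}). The exponent has the optimal order $H$ (Proposition~\ref{prop:sharp}).
\item For finitely supported priors, the success of the method can be predicted in polynomial time for each fixed $H$, however badly the path is conditioned (Theorem~\ref{thm:alg}).
\item If $H$ is unrestricted, this prediction is PSPACE-complete (Theorem~\ref{thm:hard}).
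\end{itemize}

The closest earlier work is as follows. Lee et al.\ \cite{lee} approximate the highest value of a Gaussian kernel density estimate at one bandwidth, using dimension reduction, Taylor expansion and polynomial system solving. The logarithm of their inverse density parameter is our $H$ for $A=0$. They do not follow paths, which requires resolving exponentially small differences in the objective. Enciso et al.\ \cite{enciso} show that a local maximum of a solution of the heat equation can approximately follow any curve, so a length bound must involve further parameters. Goldberg et al.\ \cite{gps} prove PSPACE-completeness of homotopy methods for Brouwer functions and games. In our setting the homotopy is dictated by the heat equation and its initial datum must be a positive measure.

\section{Background}
\subsection{Graduated Optimisation}
Graduated optimisation embeds an objective $f$ in a family $F(\cdot,t)$, $0<\tmin\le t\le\tmax$, such that $F(\cdot,\tmin)=f$ and $F(\cdot,\tmax)$ is convex. The graduated non-convexity flow of \cite{kobler,fkd} takes one gradient step at each of $I$ levels $\tmax=t_1>\dots>t_I=\tmin$,
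\begin{equation}\label{eq:flow}
x_{i+1}=x_i-\lambda t_i\nabla F(x_i,t_i).
\end{equation}
Throughout, $\nabla$ acts on the image variable and $|\cdot|$ is the Euclidean norm.

\subsection{Score-based Generative Models}
Let $\pi$ be a probability measure on $\R^n$. For a forward process without drift, parametrised by its variance, an SGM approximates the scores of $p_t=\pi*\mathcal N(0,t\Id)$. We assume that these scores are exact and that the regularisation parameter $\alpha>0$ is constant, as in the toy example of \cite{fkd}. With $g_t(x)=e^{-|x|^2/2t}$ we put
\begin{equation}\label{eq:F}
\cR(x,t)=-\log\int g_t(x-a)\,d\pi(a),\qquad F(x,t)=\frac{|Ax-y|^2}{2\alpha}+\cR(x,t).
\end{equation}
This is the objective of \cite{fkd} up to the factor $\alpha$ and an additive function of $t$. In our normalisation both terms are non-negative, and we call $F$ the \emph{energy}. An atom of weight $w$ that fits the data exactly has energy at most $\log(1/w)$.

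Let $m(x,t)$ and $\Sigma(x,t)$ be the mean and covariance of the denoising posterior
$dq_{x,t}(a)=e^{\cR(x,t)}g_t(x-a)\,d\pi(a)$, and let $B=A^*A/\alpha$. Differentiating under the integral gives
\begin{equation}\label{eq:derivs}
t\nabla F=(\Id+tB)\big(x-T(x,t)\big),\qquad t\nabla^2F=\Id+tB-\frac{\Sigma}{t},\qquad \partial_tF=-\frac{\E_{q_{x,t}}|a-x|^2}{2t^2},
\end{equation}
where
\begin{equation}\label{eq:T}
T(x,t)=(\Id+tB)^{-1}\big(m(x,t)+tA^*y/\alpha\big),\qquad \partial_xm=\Sigma/t .
\end{equation}

\section{Methods}
\subsection{Graduated Paths}
\begin{definition}[Regular branches]
Let $\mu\in(0,1]$. A \emph{$\mu$-regular branch} on $[\tmin,\tmax]$ is a continuous curve $x(t)$ with
\[
\nabla F(x(t),t)=0\qquad\text{and}\qquad t\nabla^2F(x(t),t)\succeq\mu\Id .
\]
It is called a \emph{graduated path} if $\pi$ is supported in $\{|a|\le R\}$ and $\tmax\ge4R^2$.
\end{definition}

Regular branches are smooth by the implicit function theorem. For $t\ge2R^2$ we have $t\nabla^2F\succeq\frac12\Id$ everywhere (compare \cite{kobler}), so there is at most one graduated path. The following standard fact identifies its end point as the output of the method for fine schedules. Proofs not given here are in the Appendix.

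\begin{proposition}\label{prop:flow}
Suppose that a $\mu$-regular graduated path exists. Let the $t_i$ be evenly spaced and let $0<\lambda\le(1+\tmax\|B\|)^{-1}$. Then, for every initial value, the output $x_I$ of \eqref{eq:flow} tends to $x(\tmin)$ as $I\to\infty$.
\end{proposition}

\subsection{Energy and Path Length}
Our upper bounds start from a simple property of the score-based embedding.

\begin{lemma}\label{lem:energy}
Along a regular branch, $F(x(t),t)\le f(x(\tmin))$. At any point with $F(x,t)\le H$, the posterior $q=q_{x,t}$ satisfies
\begin{equation}\label{eq:budget}
q\le e^H\pi,\qquad \E_q\,e^{|a-x|^2/2t}\le e^H,\qquad \tr\Sigma+|m-x|^2\le2Ht .
\end{equation}
\end{lemma}
\begin{proof}
We have $\frac{d}{dt}F(x(t),t)=\partial_tF\le0$. The first two bounds follow from the definition of $q$ and $\cR\le H$. The third follows from the second by Jensen's inequality.
\end{proof}

Hence, on a branch that ends at energy at most $H$, the matrix $t\nabla^2F$ never has more than $4H$ eigenvalues below $1/2$. The corresponding directions may rotate through the whole space as $t$ varies. Nevertheless, the total motion is bounded.

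\begin{theorem}\label{thm:length}
There is an absolute constant $C$ with the following property. For all $n,\pi,A,y$ and $\alpha$, every $\mu$-regular branch with $f(x(\tmin))\le H$ satisfies
\[
\int_{\tmin}^{\tmax}\frac{|\dot x(t)|}{\sqrt t}\,dt\;\le\;\Big\lceil\log_2\frac{\tmax}{\tmin}\Big\rceil\;e^{C(H+1)^{10}}\,\Big(\log\frac e\mu\Big)^{8H}.
\]
\end{theorem}

For comparison, the formula $\dot x=-(\nabla^2F)^{-1}\partial_t\nabla F$ gives a bound of order $1/\mu$. The proof covers the branch by a dimension-free number of charts, using a variant of Maurey's sampling argument \cite{pisier}. In each chart all but $8H$ variables are eliminated. The remaining curve is measured by polynomial approximation and B\'ezout's theorem, in the manner of Yomdin \cite{yomdin}.

\subsection{Predicting the Outcome}
We now ask whether the method attains a given objective value.

\begin{definition}[The problem \textsc{Reach}]
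The input consists of a finitely supported prior, listed by its atoms and weights, together with $A,y,\alpha,\tmin,\tmax,\mu$ and $H\ge0$. All numbers are rational and written in binary, with total length $S$. It is promised that a $\mu$-regular graduated path exists, and that either $f(x(\tmin))\le H$ or $f(x(\tmin))\ge H+\frac12$. The task is to decide which case holds.
\end{definition}

Note that $\mu$ may be exponentially small in $S$.

\begin{theorem}\label{thm:alg}
\textsc{Reach} can be solved deterministically in time $S^{(H+2)^{C}}$, where $C$ is an absolute constant. In the first case the algorithm also returns $x(\tmin)$ with error at most $2^{-S}$.
\end{theorem}

The dependence on $H$ cannot be removed unless $\mathrm P=\mathrm{PSPACE}$.

\begin{theorem}\label{thm:hard}
\textsc{Reach} is PSPACE-complete. More precisely, a quantified Boolean formula can be transformed in polynomial time into an instance with the following properties.
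\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $A$ is a coordinate projection, $y=0$, $\tmin=1/4$, and the entries of the atoms are bounded by an absolute constant. Exactly two atoms $a_+,a_-$ fit the data, and $|a_+-a_-|=3$.
\item $f$ has a unique global minimiser, it lies within $10^{-3}$ of $a_+$, and $\min f\le H\le\min f+\frac1{10}$.
\item If the formula is true, the graduated path ends at the global minimiser. Otherwise it ends within $10^{-3}$ of $a_-$, at a value above $\min f+\frac23$.
\end{enumerate}
The path is unchanged if $A$ is replaced by $0$.
\end{theorem}

By Proposition~\ref{prop:flow}, the limit of \eqref{eq:flow} on these instances does not depend on the initial value, and no bifurcation occurs. Even so, success has no polynomial-time checkable certificate in general, unless $\mathrm{NP}=\mathrm{PSPACE}$. The last sentence of the theorem shows that tracking the mode of an isotropic Gaussian mixture through scale space is already PSPACE-hard.

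The main step of the proof makes one fixed prior imitate a prescribed homotopy. Atoms placed symmetrically at distance $b$ from a subspace act on it with the factor $e^{-b^2/2t}$. Positive combinations of such factors give the atoms programmable, level-dependent weights.

\section{Examples}
\subsection{Toy Example}
A chain of weakly coupled circles, each turning $D$ times as fast as the previous one, shows that the exponent in Theorem~\ref{thm:length} has the right order. This kind of gearing is familiar from Nesterov's Chebyshev--Rosenbrock function \cite{jarre}.

\begin{proposition}\label{prop:sharp}
There are absolute constants $c,H_0>0$ with the following property. For every $H\ge H_0$ and all sufficiently small $\mu$, some compactly supported prior with $A=0$, $y=0$ has a $\mu$-regular branch on $[1,2]$ of energy at most $H$ and length at least $(\log(1/\mu))^{cH}$.
\end{proposition}

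\subsection{Computed Tomography}
Let $A$ be a discretised Radon transform, or any other matrix. Let $\pi$ be uniform on $N$ training images. Its scores are the exact minimisers of the empirical denoising score matching loss. If some training image $a$ satisfies $|Aa-y|^2\le2\alpha\log N$, then
\[
\min f\le f(a)\le2\log N .
\]
For targets $H=O(\log N)$, which therefore include the global minimum, Theorem~\ref{thm:alg} gives a quasi-polynomial running time. Moreover, by Lemma~\ref{lem:energy}, a regular branch on which $\tr\Sigma>4t\log N$ at some level cannot end at a global minimiser.

For unequal weights, the geometry of Theorem~\ref{thm:hard} occurs for every operator whose kernel and rank are both large enough, as in sparse-angle tomography. One places the unobserved coordinates in $\ker A$ and the observed ones along right singular vectors with non-zero singular values, and takes $\alpha$ sufficiently small. The remaining coordinates decouple.

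\section{Discussion}
All results concern regular branches. When a minimiser disappears, the flow jumps and loses energy, so the final value no longer bounds the earlier ones. We do not treat such jumps, learned score errors, variable $\alpha$, or the adaptive schedule of \cite{fkd}. The algorithm in Theorem~\ref{thm:alg} is algebraic, and its running time is not a bound on the number of steps of \eqref{eq:flow}. It is not meant for realistic image priors, for which $H$ is large. We have not optimised the factor $e^{C(H+1)^{10}}$.

The hard instances have exponentially small $\mu$ and very unequal weights. Neither feature can simply be dropped. If $1/\mu$ and the other parameters are polynomially bounded, the proof of Proposition~\ref{prop:flow} gives a polynomial number of steps. If the weights are equal and an atom fits the data, hardness for targets near $\min f$ would place PSPACE in quasi-polynomial time.

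\section{Conclusion}
Along non-degenerate paths, score-based graduated optimisation is governed by the energy of the reconstruction. Low energy forces the path to be locally low-dimensional, bounds its length and makes its outcome predictable. At high energy the same embedding can carry out any polynomial-space computation. It remains open whether the upper bounds extend to trajectories with jumps when the energy lost in the jumps is added to $H$.

\clearpage
\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{theorem}{0}
The letters $C,c$ denote positive absolute constants that may change from line to line. We repeatedly use the following form of the implicit function theorem.

\begin{lemma}\label{lem:pert}
Let $z(s)\in\R^k$ be continuous in $s$. Let $G_s,\tilde G_s$ be $C^1$ maps from the closed ball of radius $r$ about $z(s)$ to $\R^k$, with $\tilde G$ jointly continuous. Let $K,L\ge1$, $r'=\min\{r,1/(4KL)\}$ and $\eta\le r'/(4K)$. Assume that $G_s(z(s))=0$, $\|DG_s(z(s))^{-1}\|\le K$, $DG_s$ is $L$-Lipschitz and $\|\tilde G_s-G_s\|_{C^1}\le\eta$. Then $\tilde G_s$ has exactly one zero $\tilde z(s)$ within distance $r'$ of $z(s)$. It is continuous in $s$, and
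\[
|\tilde z(s)-z(s)|\le2K\eta,\qquad \|D\tilde G_s(\tilde z(s))-DG_s(z(s))\|\le1/(2K).
\]
\end{lemma}
\begin{proof}
On the ball of radius $r'$ we have $\|D\tilde G_s-DG_s(z(s))\|\le\eta+Lr'\le1/(2K)$. So $w\mapsto w-DG_s(z(s))^{-1}\tilde G_s(w)$ is a $\frac12$-contraction that moves the centre by at most $K\eta$. Continuity of the fixed point follows from uniqueness and compactness.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:flow}}
We have $\|\nabla^3F\|\le CR^3/t^3$. Hence $t\nabla^2F\succeq\frac\mu2\Id$ within distance $r=c\mu\tmin^2/(1+R)^3$ of $x(t)$. The same inequality holds everywhere if $t\ge\tmax/2$, which covers the first half of the levels. Also $\lambda t\nabla^2F\preceq\Id$. By \eqref{eq:T}, $|x(t)|\le R+t|A^*y|/\alpha$. The formula for $\dot x$ then gives $|\dot x|\le V$, with $V$ polynomial in $R,\tmax,1/\tmin,1/\mu$ and $|A^*y|/\alpha$. The errors $e_i=|x_i-x(t_i)|$ therefore satisfy
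\begin{equation}\label{eq:track}
e_{i+1}\le(1-\lambda\mu/2)\,e_i+V\tmax/(I-1)
\end{equation}
whenever $i\le I/2$ or $e_i\le r$. For large $I$ the error is below $r$ after the first half of the steps, stays below $r$ by induction, and ends at $O(1/I)$. \qed

\subsection*{Proof of Theorem~\ref{thm:length}}
Put $h=H+1$. The substitution $(x,t)\mapsto((x-x^*)/\sqrt{t^*},\,t/t^*)$ turns \eqref{eq:F} into a problem of the same form. It preserves the energy, $\mu$ and the integral in the theorem. We can thus move any point of the branch to $(0,1)$.

\begin{lemma}[Charts]\label{lem:chart}
Let a $\mu$-regular branch pass through $(0,1)$, with $F(0,1)\le H$. Let $\Pi$ be an orthogonal projection of rank $k$ with $\|\Sigma(0,1)(\Id-\Pi)\|\le1/4$. Write $\cB_r$ for the complex ball $|(u,t-1)|\le r$, where $u$ lies in the complexified range of $\Pi$. There are radii $\rho=ch^{-5/2}$ and $\delta=c'h^{-4}\le\rho/8$, and holomorphic maps $v,G$ on $\cB_{8\delta}$, real at real points, with $|v|\le\rho/2$ and $|G|\le1$, such that the following holds. Put $u(t)=\Pi x(t)$ and
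\[
J=\{t:\ |(u(t),t-1)|<2\delta,\ |x(t)-u(t)|<\rho\}.
\]
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item On $J$ we have $x=u+v(u,t)$, $G(u,t)=0$ and $\|(\partial_uG)^{-1}\|\le K:=Ch^{3/2}/\mu$.
\item Let $\tilde G$ be a real polynomial map with $\|\tilde G-G\|_{C^1(\cB_{3\delta})}\le\eta\le(\mu/eh)^C$. Then there is a smooth curve $\tilde u(t)$, $t\in J$, of non-degenerate zeros of $\tilde G(\cdot,t)$, with $|\tilde u-u|\le2K\eta$ and $|\dot{\tilde u}-\dot u|\le1$.
\item The Taylor polynomial of $G$ of degree $D$ has $C^1(\cB_{3\delta})$ error at most $C2^{-D}/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $q=q_{0,1}$ we have
\[
m(x,t)=\frac{\E_q[ae^X]}{\E_q[e^X]},\qquad X=\frac{x^\top a}{t}+\Big(1-\frac1t\Big)\frac{|a|^2}2 .
\]
Let $Y=|a|^2/(2h)$. By \eqref{eq:budget} and Jensen's inequality, $\E_qe^{\theta Y}\le e^\theta$ for $0\le\theta\le1$. For complex $x,t$ with $|x|,|t-1|\le1/(16h)$ we have $|X|\le(1+4Y)/16$. Therefore
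\[
|\E_qe^X-1|\le e^{5/16}-1<\tfrac12,\qquad \E_q|ae^X|\le\sqrt{2H}\,e^{5/16},
\]
where the second bound uses Cauchy--Schwarz. Stationarity at $(0,1)$ gives $|A^*y|/\alpha=|m(0,1)|\le\sqrt{2H}$. Moreover $\|(\Id+tB)^{-1}\|\le1$ for $\operatorname{Re}t\ge0$. So $m$ and $T$ are holomorphic and bounded by $C\sqrt h$ on this domain. Cauchy's estimates along complex lines do not involve the dimension. On the domain of half the size they bound the first derivatives of $m$ and $T$ by $Ch^{3/2}$ and the second derivatives by $Ch^{5/2}$.

Since $\partial_xT(0,1)=(\Id+B)^{-1}\Sigma(0,1)$, we get $\|\partial_xT\,(\Id-\Pi)\|\le1/2$ for $|x|,|t-1|\le2\rho$ if $c$ is small. Since $T(0,1)=0$, we get $|T(u,t)|\le\rho/4$ on $\cB_{8\delta}$ if $c'$ is small. Hence
\begin{equation}\label{eq:contraction}
v\mapsto(\Id-\Pi)\,T(u+v,t)
\end{equation}
is a $\frac12$-contraction of the ball $|v|\le\rho$ in the complexified kernel of $\Pi$. Its fixed point $v(u,t)$ is a uniform limit of holomorphic maps and satisfies $|v|\le\rho/2$. Define $G(u,t)=u-\Pi T(u+v(u,t),t)$, so that $|G|\le8\delta+\rho\le1$.

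The two equations in (a) now follow from $x=T(x,t)$. The matrix $\partial_uG$ is a Schur complement of $\Id-\partial_xT$. Its inverse is therefore a diagonal block of
\[
(\Id-\partial_xT)^{-1}=\Id+(t\nabla^2F)^{-1}\,\partial_xm ,
\]
which has norm at most $K$. This proves (a).

On $\cB_{4\delta}$ the first two derivatives of $G$ and $v$ are at most $Ch^8$. Lemma~\ref{lem:pert} with $r=\delta$ gives $\tilde u$. Comparing $\dot u=-(\partial_uG)^{-1}\partial_tG$ with the same formula for $\tilde u$ gives $|\dot{\tilde u}-\dot u|\le(CKh)^C\eta$, which proves (b). Finally, the homogeneous part of $G$ of degree $j$ is at most $2^{-j}$ on $\cB_{4\delta}$. Summing over $j>D$ and applying Cauchy's estimate proves (c).
\end{proof}

\paragraph{Length inside a chart.}
Let $\Pi$ project onto the eigenspaces of $\Sigma(0,1)$ with eigenvalues above $1/4$. By \eqref{eq:budget}, $k\le8H$. Let $\tilde G$ be the Taylor polynomial of degree $D=\lceil C\log(eh/\mu)\rceil$, so that (b) applies. Fix a coordinate $i$ and a number $\theta$. Each $t\in J$ with $\tilde u_i(t)=\theta$ and $\dot{\tilde u}_i(t)\ne0$ gives a solution of
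\[
\tilde G(u,t)=0,\qquad u_i=\theta .
\]
This solution is non-degenerate, because the kernel of the full derivative of $\tilde G$ is spanned by $(\dot{\tilde u},1)$. By B\'ezout's theorem there are at most $D^k$ such solutions. Integrating over $|\theta|\le3\delta$ gives $\int_J|\dot{\tilde u}_i|\,dt\le D^k$. With (a) and (b) we obtain
\begin{equation}\label{eq:inchart}
\int_J|\dot x|\,dt\le Ch^8(2+kD^k)\le e^{Ch^2}\big(\log(e/\mu)\big)^{8H}.
\end{equation}
This bound accounts for all visits of the branch to the chart together.

\paragraph{Number of charts.}
By scaling it suffices to treat a branch defined on a subinterval of $[1,2]$. Lemma~\ref{lem:energy} gives \eqref{eq:budget} at each of its points. Split the interval into at most $Ch^5$ pieces of length at most $\delta/(8\sqrt h)$. In one piece, consider points of the branch whose posteriors $q_i$ have means $m_i$ that are pairwise more than $\delta/4$ apart.

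Let $\ell=\lceil512h/\delta^2\rceil$. Since $\tr\Sigma\le4H$, Chebyshev's inequality shows that the average of $\ell$ independent samples from $q_i$ lies within $\delta/8$ of $m_i$ with probability at least $1/2$. Since $q_i\le e^H\pi$, the same event has probability at least $e^{-H\ell}/2$ under $\pi^{\otimes\ell}$. These events are disjoint. So there are at most $2e^{H\ell}\le e^{Ch^{10}}$ such points, and we choose a maximal family.

For any point $(x,t)$ of the branch in this piece, some chosen point $(x',t')$ has $|m-m'|\le\delta/4$. Subtracting the two stationarity equations gives
\[
(\Id+t'B)(x-x')=m-m'+(t'-t)\,\frac{m-x}{t}.
\]
By \eqref{eq:budget}, $|x-x'|\le\delta/4+\sqrt{2H}\,|t-t'|\le\delta/2$. Rescaling by $t'\ge1$ does not increase distances, so $(x,t)$ lies in the chart centred at $(x',t')$. Summing \eqref{eq:inchart} over the charts, the pieces and the dyadic intervals proves the theorem. \qed

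\subsection*{Proof of Theorem~\ref{thm:alg}}
We use the following result \cite{cgv}, \cite[Chapters 13 and 16]{bpr}. Let a subset of $\R^k$ be given by a Boolean combination of $s$ polynomial sign conditions, of degree at most $D$ and with $b$-bit integer coefficients. Then one can test it for emptiness, and compute descriptions of the same kind of its connected components, in time $b^{O(1)}(sD)^{(k+1)^{O(1)}}$.

The algorithm maintains a rational level $t^*$ and an approximation of $x(t^*)$ with error at most $2^{-p}$. Here $p\ge S$ is a fixed polynomial in $S$. By the bounds in the proof of Proposition~\ref{prop:flow}, we can choose it so that Newton's method refines such an approximation to any accuracy. We start at $t^*=\tmax$, where $T(\cdot,t^*)$ is a $\frac14$-contraction. A round has three steps.

\emph{1. Test.} Compute $F(x(t^*),t^*)$ with error at most $1/8$. If the result exceeds $H+1/4$, report the second case. This is correct by Lemma~\ref{lem:energy}. Otherwise the energy is below $H+1/2$. If then $t^*=\tmin$, report the first case and return the current point.

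\emph{2. Build a chart.} Move $(x(t^*),t^*)$ to $(0,1)$ and use Lemma~\ref{lem:chart} with $H+1$ in place of $H$. An approximate eigendecomposition of $\Sigma$ yields an admissible $\Pi$ of rank $k\le16(H+1)$. Iterating \eqref{eq:contraction} evaluates $v$ and $G$ at a complex point to $b$ bits in time polynomial in $S$, $H$ and $b$. Discretise Cauchy's formula on the torus of radius $\delta/(k+1)$ by the trapezoidal rule. The error decays geometrically in the number of nodes per variable. So $\mathrm{poly}(S,H)^{k+1}$ evaluations give a rational polynomial $\tilde G$ of degree $\mathrm{poly}(S)$ that satisfies (b), with any prescribed $\eta=2^{-\mathrm{poly}(S)}$.

\emph{3. Cross the chart.} Compute the connected components of
\[
Z=\{(u,t)\text{ real}:\ \tilde G(u,t)=0,\ |(u,t-1)|\le\delta,\ \tmin/t^*\le t\le1\}.
\]
Select the component containing $(\tilde u(1),1)$. It is identified by an emptiness test, since $\tilde u(1)$ is the only zero within the radius $r'$ of Lemma~\ref{lem:pert}. As $|v|\le\rho/2$, the branch stays in the chart until $|(u,t-1)|$ reaches $2\delta$. Near the graph of $\tilde u$ there are no other zeros of $\tilde G$. So the selected component is the graph of $\tilde u$ over an interval $[t',1]$, where either $t'=\tmin/t^*$ or $|(\tilde u(t'),t'-1)|=\delta$.

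An emptiness test detects the first alternative, and bisection approximates $t'$ and $\tilde u(t')$. Then $\tilde u+v(\tilde u,t')$ approximates $x(t')$. Undo the scaling and, unless the new level is $\tmin$, round it to a fixed polynomial number of bits. Since $|\dot x|\le2^{\mathrm{poly}(S)}$, suitable polynomial precisions restore the error bound $2^{-p}$.

Each round takes time $S^{(H+2)^C}$. A crossing that does not end at $\tmin$ contributes at least $\delta/2$ to the scale-invariant integral $\int(|\dot x|t^{-1/2}+t^{-1})\,dt$. All crossings but the last lie on a part of the path with energy at most $H+1$. Both $\log(1/\mu)$ and $\log(\tmax/\tmin)$ are $O(S)$. Theorem~\ref{thm:length} therefore bounds the number of rounds by $S^{(H+2)^C}$. \qed

\subsection*{Proof of Theorem~\ref{thm:hard}}
For membership in PSPACE, run \eqref{eq:flow} from $x_1=0$ with $I=2^{\mathrm{poly}(S)}$ levels and a rounding error of at most $1/I$ per step. This only adds $1/I$ to the right-hand side of \eqref{eq:track}. It needs polynomial space and determines $f(x(\tmin))$ to within $1/8$.

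For hardness we reduce from the truth of quantified Boolean formulas, which is PSPACE-complete \cite{sm}. Call a number \emph{moderate} if it is at most $2^{\mathrm{poly}}$, for a fixed polynomial in the size of the formula that does not depend on the parameter $\eps$ introduced in Step 3.

\paragraph{Step 1: a reversible program.}
We use uncomputation \cite{bennett}. Let the formula have $l$ variables and quantifier-free part $\phi$. Take a root register $R_0$ and one-bit registers $R_{i,0},R_{i,1}$ for $1\le i\le l$. For a binary word $\omega$ of length $i$ put $R[\omega]=R_{i,\omega_i}$, with $R[\emptyset]=R_0$. For $i=l$ let $\mathrm{Prog}(\omega)$ be the single instruction that adds $\phi(\omega)$ to $R[\omega]$ modulo $2$. For $i<l$ let it be
\[
\mathrm{Prog}(\omega0);\ \mathrm{Prog}(\omega1);\quad\text{add }R_{i+1,0}\circ R_{i+1,1}\text{ to }R[\omega];\quad\mathrm{Prog}(\omega0);\ \mathrm{Prog}(\omega1),
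\]
where $\circ$ is $\wedge$ or $\vee$ according to quantifier $i+1$. Suppose that the registers of depth above $i$ are zero. By induction, $\mathrm{Prog}(\omega)$ then adds the truth value of the subformula at $\omega$ to $R[\omega]$ and has no other net effect.

The program $\mathrm{Prog}(\emptyset)$ has fewer than $\Theta=4^{l+1}$ instructions. Each is an involution, and the $j$-th is computable from $j$ in polynomial time. Pad the program to length $\Theta$ and add a counter modulo $\Theta$. Executing one instruction and increasing the counter is a bijection $\varphi$ of bit strings, and $\varphi^{\pm1}$ have circuits constructible in polynomial time. Let $b_j=\varphi^j(0)$. Then $b_\Theta$ is zero except for the root register, which holds the answer. With $\chi=\varphi\oplus\varphi^{-1}$ we have Fredkin's second-order form (see \cite{tm}),
\begin{equation}\label{eq:fredkin}
b_{j+1}=b_{j-1}\oplus\chi(b_j).
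\end{equation}

\paragraph{Step 2: a quadratic system.}
We construct a rational quadratic map $Q:\R^d\to\R^d$ and a continuous curve $u(s)$, $s\in[0,1]$, such that
\begin{equation}\label{eq:Q}
Q(u(s))=se_1,\qquad |u(s)|\text{ and }\|DQ(u(s))^{-1}\|\text{ are moderate}.
\end{equation}
Moreover $u(0)$ is an explicit rational point, and $u(1)$ is $e_1$ if the formula is true and $-e_1$ otherwise. Complex unknowns and equations count as two real ones.

The first equation is $s'=s$. It drives the clock
\[
(1-\mathrm is')c_0=1+\mathrm is',\qquad c_{j+1}=c_j^2\quad(0\le j<2l+3).
\]
As $s$ goes from $0$ to $1$, the last variable $c_*=c_{2l+3}$ makes $\Theta/2$ turns of the unit circle, starting at $1$. For a rational $\varrho\in(0,1)$ add the equations
\[
(1\pm\mathrm i\varrho c_*)(1\mp\mathrm i\varrho)\,\ell_\pm=(c_*\mp\mathrm i\varrho)(1\pm\mathrm i\varrho),
\quad\text{so that}\quad
\ell_\pm-1=\frac{(1-\varrho^2)(c_*-1)}{(1\pm\mathrm i\varrho c_*)(1\mp\mathrm i\varrho)} .
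\]
As a function of $c_*$, each $\ell_\pm$ is an automorphism of the disc fixing $1$, so it winds once per turn. Also $|\ell_\pm-1|\le2(1-\varrho^2)$ when $\pm\operatorname{Im}c_*\le0$. Changing the arguments by $O(1-\varrho)$ therefore gives continuous unimodular functions $\hat\ell_\pm(s)$ with the following behaviour. In the first half of each turn, $\hat\ell_+$ winds once from $1$ to $1$ while $\hat\ell_-=1$. In the second half the roles are exchanged.

For each bit position $j$ add complex unknowns $U_j,V_j$ and the equations
\begin{equation}\label{eq:machine}
U_j^2=1+\chi_j(V)(\ell_+-1),\qquad V_j^2=1+\chi_j(U)(\ell_--1).
\end{equation}
Here $\chi_j(V)$ is an output wire of a NAND circuit for $\chi$ with inputs $(1-\operatorname{Re}V_i)/2$. Each gate contributes a real unknown $w$ and an equation $w=1-w'w''$. A second copy of the circuit gives $\chi_j(U)$.

First replace $\ell_\pm$ by $\hat\ell_\pm$, and start at $U=(-1)^{b_0}$, $V=(-1)^{b_1}$. In a first half-turn $V$ stays constant. Meanwhile $U_j$ moves on the unit circle and changes sign exactly if $\chi_j(V)=1$. The second half-turn is symmetric. By \eqref{eq:fredkin}, this solution ends at the encoding of $(b_\Theta,\varphi(b_\Theta))$, and all wires stay in $[0,1]$.

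In a first half-turn, order the unknowns as $V$, its wires, $U$, its wires. The Jacobian of \eqref{eq:machine} and the gate equations is then block triangular with bounded entries. Its diagonal blocks are multiplications by $2V_j$, $2U_j$ or $1$. Its inverse thus has a moderate bound independent of $\varrho$, and the same holds in second half-turns. For $1-\varrho=2^{-\mathrm{poly}}$, Lemma~\ref{lem:pert} gives a solution for the true $\ell_\pm$. It has the same end points, since $\ell_\pm=\hat\ell_\pm=1$ at $s=0,1$.

The Jacobian of the whole system is again block triangular. The additional diagonal blocks are multiplications by numbers of modulus at least $1-\varrho$. This gives \eqref{eq:Q}. The two possible end points are distinct, rational and explicit, so a rational affine change of variables moves them to $\pm e_1$.

\paragraph{Step 3: a model homotopy.}
Let $\eps=2^{-p}$, with a polynomial $p$ to be fixed in Step 6. Write $\beta=1/t$, $a_\pm=\pm\frac32e_1$ and
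\[
\Gamma_\beta(\xi)=\frac{3}{2\xi}\sinh\frac{3\beta\xi}2-\cosh\frac{3\beta\xi}2
=\sum_{j\ge0}\frac{(3\beta\xi/2)^{2j}}{(2j)!}\Big(\frac{9\beta/4}{2j+1}-1\Big).
\]
For $x\in\R^d$ and $u=x/\eps$ define
\begin{align*}
P_0&=g_t(x), & P_4&=1-\eps^5|Q(u)-e_1|^2,\\
P_1&=1-\eps^5|u|^2, & P_5&=P_6+2e^{-9\beta/8}\,\Gamma_\beta(\eps)\,g_t(x),\\
P_2&=1-\eps^5|u-u(0)|^2, & P_6&=g_t(x-a_+)+g_t(x-a_-),\\
P_3&=1-\eps^5|Q(u)|^2, & P_7&=2g_t(x-a_+)+g_t(x-a_-).
\end{align*}
Let $P_\sigma$, $\sigma\in[0,7]$, be the piecewise linear interpolation. We claim that for $|\beta-1|\le1/10$ it has a stationary point $\bar x(\sigma,t)$, continuous in both arguments, at which
\begin{equation}\label{eq:curv}
-\nabla^2P_\sigma\succeq(\eps^3/K_0)\,\Id,\qquad K_0\text{ moderate}.
\end{equation}
Below, $\pm$ is the sign in $u(1)=\pm e_1$.

On the first four unit intervals take $0$, $(\sigma-1)\eps u(0)$, $\eps u(0)$ and $\eps u(\sigma-3)$. For the fourth, note that $(1-s)|Q|^2+s|Q-e_1|^2$ equals $|Q-se_1|^2$ up to a constant. Its Hessian at $u(s)$ is $2DQ^\top DQ$.

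On $[5,6]$ put $\gamma=(6-\sigma)\Gamma_\beta(\eps)$. Then
\[
P_\sigma=2e^{-9\beta/8}g_t(x)\big(\cosh\tfrac{3\beta x_1}{2}+\gamma\big),\qquad
\partial_1P_\sigma=2e^{-9\beta/8}g_t(x)\,\beta x_1\big(\Gamma_\beta(x_1)-\gamma\big).
\]
Since $2<9\beta/4<5/2$, we have $\Gamma_\beta(0)>1$ and $\Gamma_\beta'(\xi)\le-c\xi$ for $\xi\ge0$. Also $\Gamma_\beta(3/2)<0$. So $\Gamma_\beta=\gamma$ has a unique positive root $\xi\in[\eps,3/2]$, and $-\nabla^2P_\sigma\succeq c\eps^2\Id$ at $\bar x=\pm\xi e_1$. On $[4,5]$ take $\bar x=\pm\eps e_1$, which is a non-degenerate maximiser of both $P_4$ and $P_5$.

On $[6,7]$ the point $\pm\xi e_1$ is stationary if
\[
\xi=\tfrac32\tanh\big(\tfrac32\beta\xi\pm\tfrac12\log(\sigma-5)\big).
\]
For every $\beta\ge0.9$ the right-hand side maps $[1,\frac32]$ into itself. Its derivative there is at most $\frac94\beta\cosh^{-2}(\frac32\beta-0.35)\le0.9$. The fixed point defines $\bar x$, and $-\nabla^2\log P_\sigma\succeq\frac\beta{10}\Id$ at $\bar x$. This proves the claim. Note that $\bar x(0,t)$ is defined for all $t$, and $\bar x(7,t)$ for all $\beta\ge0.9$.

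\paragraph{Step 4: polynomials as mixtures.}
We first find a probability measure $\nu$ on $\mathbb Q^d$ with the moments of $\mathcal N(0,\Id)$ up to degree $16$. For $d=1$, move the $17$ Gauss--Hermite nodes to nearby rationals and solve the Vandermonde system. The weights stay positive. For general $d$, multiply by this measure one coordinate at a time, and each time pass to a basic feasible solution of the moment equations. This takes polynomial time and gives at most $\binom{d+16}{16}$ atoms with bounded entries.

Let $k\in\{1,\dots,4\}$. Let $\sum_{|\iota|\le8}c_\iota(t)\xi^\iota$ be the Taylor polynomial of $e^{(t-1)|\xi|^2/2}P_k(t\xi)$, and put $\psi_t=\sum_\iota c_\iota(t)\mathrm{He}_\iota$, with the monic Hermite polynomials $\mathrm{He}_\iota$. Define
\[
\hat P_k(x,t)=\sum_av_{k,a}(\beta)\,g_t(x-a),\qquad v_{k,a}(\beta)=\nu(a)\,\psi_t(a)\,e^{\beta|a|^2/2}.
\]
With $\xi=x/t$ we have $\hat P_k=e^{-t|\xi|^2/2}\int\psi_t(a)e^{a^\top\xi}\,d\nu$. By moment matching,
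\[
\int\mathrm{He}_\iota(a)\,e^{a^\top\xi}\,d\nu=\xi^\iota e^{|\xi|^2/2}+O(|\xi|^9)\qquad(|\iota|\le8).
\]
Hence $\hat P_k-P_k$ has zero Taylor polynomial of degree $8$ at $x=0$.

The coefficients of $P_k-1$ are at most $\eps$ times a moderate number, and $\psi_t=1$ when $\eps=0$ and $t=1$. So there is $\kappa=1/\mathrm{poly}(d)\le1/10$ such that, for large $p$, all weights are holomorphic in the complex disc $|\beta-1|\le\kappa$ and satisfy
\begin{equation}\label{eq:weights}
v_{k,a}(1)>0,\qquad|v_{k,a}(\beta)-v_{k,a}(1)|\le v_{k,a}(1)
\end{equation}
there. Their sum is moderate, and hence so are the ninth derivatives of $\hat P_k$. For $k=0,5,6,7$ put $\hat P_k=P_k$. These are already mixtures, and their weights satisfy \eqref{eq:weights} for small $\kappa$. Interpolate linearly as before. For $\sigma\le5$ the ratio $|\bar x|/\eps$ is moderate. So, for real $|\beta-1|\le\kappa$, Taylor's theorem gives
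\begin{equation}\label{eq:taylor}
\|\hat P_\sigma-P_\sigma\|_{C^2}\le K_1\eps^7\quad\text{within distance $\eps$ of }\bar x(\sigma,t),\qquad K_1\text{ moderate}.
\end{equation}

\paragraph{Step 5: programming the weights.}
Put $\Lambda=7p$, $E=\lceil6\Lambda/\kappa\rceil$, $\zeta=e^{-E(\beta-1)}$ and $s=(1-\zeta)/(1+\zeta)$. Then $|s|<1$ and $\beta-1=\frac2E\operatorname{artanh}s$. In the \emph{window} $|\beta-1|\le1/E$ we have $|s|\le1/2$.

Let $v$ be one of the weights. By \eqref{eq:weights}, its $j$-th Taylor coefficient at $1$ has modulus at most $v(1)\kappa^{-j}$. Truncate the series of $v$ and of $\operatorname{artanh}$ at degree $\Lambda$ and compose them. The result is a polynomial $\tilde v(s)$ of degree at most $\Lambda^2$, with $|\tilde v-v|\le C2^{-\Lambda}v(1)$ in the window. Its constant term is $v(1)$. Since $2\Lambda/E\le\kappa/3$, the moduli of its other coefficients sum to at most $v(1)\sum_{j\ge1}3^{-j}=v(1)/2$. In particular $0<\tilde v\le\frac32v(1)$ at every level.

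The coefficients of $(1+\zeta)^{\Lambda^2}s^j=(1-\zeta)^j(1+\zeta)^{\Lambda^2-j}$ are bounded in modulus by those of $(1+\zeta)^{\Lambda^2}$. It follows that $(1+\zeta)^{\Lambda^2}\tilde v$ is a polynomial in $\zeta$ with \emph{positive} coefficients.

To switch between the eight mixtures, let $\tau=\frac72+7E(\beta-1)$ and define probabilities
\[
\lambda_k\;\propto\;e^{-\Lambda(\tau-k)^2}\;\propto\;e^{\Lambda k(7-k)}\,\zeta^{14\Lambda(7-k)},\qquad k=0,\dots,7 .
\]
All but $O(e^{-\Lambda})$ of their mass lies on two consecutive indices. It lies on $k=0$ if $\beta\le1-1/E$, and on $k=7$ if $\beta\ge1+1/E$. Changing $\sum_kk\lambda_k$ by $O(e^{-\Lambda})$ thus gives a continuous function $\sigma(t)\in[0,7]$ that equals $0$ and $7$ in these two ranges. The $\lambda_k$ agree with the interpolation coefficients at $\sigma(t)$ up to $O(e^{-\Lambda})$. Set
\begin{equation}\label{eq:Ptilde}
\tilde P(x,t)=\sum_{k,a}\lambda_k\,\tilde v_{k,a}\,g_t(x-a)=Z(t)\sum_a\sum_{j=0}^{M}w_{a,j}\,e^{-jE/t}g_t(x-a),
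\end{equation}
where $M=\Lambda^2+98\Lambda$, $Z(t)>0$ and $w_{a,j}\ge0$. The only terms with $j=0$ are those of $a_\pm$. We round the $w_{a,j}$ to rationals with relative error at most $2^{-\Lambda}=\eps^7$, and keep the name $\tilde P$.

The weights of $P_0$ and $P_7$ are constant, so the truncation reproduces them at every level. Consequently, for all $t\ge1/4$,
\begin{equation}\label{eq:splice}
\|\tilde P(\cdot,t)-\hat P_{\sigma(t)}(\cdot,t)\|_{C^2(\R^d)}\le K_2\eps^7,\qquad K_2\text{ moderate}.
\end{equation}

\paragraph{Step 6: the prior.}
Append coordinates $z$, arranged in $W=16EM$ blocks of size $2EM$. Let $z_{j,i}$ have $2Ej$ ones in block $i$ and zeros elsewhere, so that $g_t(z_{j,i})=e^{-jE/t}$. Give each of the points $(a,\pm z_{j,i})$, $1\le i\le W$, the weight $w_{a,j}/(2W)$. Merging equal points and normalising defines $\pi$, in polynomial time. Let $R$ be the smallest integer bounding the norms of the atoms, and put
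\[
A(x,z)=z,\qquad y=0,\qquad\tmin=\tfrac14,\qquad\tmax=4R^2,\qquad\alpha=\tmin^2/R^2 .
\]
Identifying $a_\pm$ with $(a_\pm,0)$, we obtain (a).

By \eqref{eq:Ptilde}, $F((x,0),t)$ equals $-\log\tilde P(x,t)$ plus a function of $t$. Since $F$ is even in $z$, its $z$-gradient and its mixed second derivatives vanish at $z=0$. There the $z$-part of $\Sigma$ is block diagonal, and by symmetry each block has trace at most $2EM/W=1/8$. Hence $t\nabla_z^2F\succeq\frac12\Id$ at $z=0$, with or without the data term.

Apply Lemma~\ref{lem:pert} to $-\nabla P_{\sigma(t)}$ and $-\nabla\tilde P$ along $\bar x(\sigma(t),t)$, for $t\in[\tmin,\tmax]$. We can take $r=\eps$, a moderate $L$, $K=K_0\eps^{-3}$ by \eqref{eq:curv}, and $\eta=(K_1+K_2)\eps^7$ by \eqref{eq:taylor} and \eqref{eq:splice}. The bound $K$ also holds outside the window. Indeed, the curvature is at least a constant for $\sigma=7$, and at least $1/\tmax$ for $\sigma=0$, where $\tmax$ is polynomial in $p$ and the size of the formula. The lemma requires $\eta\le\eps^6/(16K_0^2L)$, which holds for a sufficiently large polynomial $p$.

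We obtain a continuous curve of stationary points $x(t)$ with $-\nabla^2\tilde P\succeq\eps^3\Id/(2K_0)$. Since $\tilde P$ is moderate, $(x(t),0)$ is a $\mu$-regular graduated path for an explicit $\mu=2^{-\mathrm{poly}}$. The same is true for $A=0$.

Finally, by the choice of $\alpha$, $f$ is strictly convex in $z$, so its minimisers have $z=0$. At $\beta=4$ the fixed points of Step 3 satisfy $\xi\ge\frac32\tanh(5.65)>\frac32-10^{-4}$, for both signs. The function $P_7$ is strongly concave on $|x-a_+|\le1/4$, below $1.8$ outside this ball, at least $2$ at $a_+$, and below $1.001$ within $10^{-3}$ of $a_-$. By \eqref{eq:splice}, the unique global maximiser of $\tilde P$ is its only stationary point in that ball. It lies within $10^{-3}$ of $a_+$. The path ends there for the sign $+$, and within $10^{-3}$ of $a_-$ for the sign $-$. Since $\log2>0.69$, this proves (c). Taking for $H$ a rational within $0.01$ of $f(a_+)+0.05$ completes (b). \qed

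\subsection*{Proof of Proposition~\ref{prop:sharp}}
Fix $k\ge3$ and a large integer $D$. Constants $C_k$ may depend on $k$. Let $a_0$ equal $\frac12$ and $-\frac12$ with probabilities $\frac23$ and $\frac13$, and let $\phi_1,\dots,\phi_k$ be independent uniform angles. Let $\pi$ be the law of $(a_0,3e^{\mathrm i\phi_1},\dots,3e^{\mathrm i\phi_k})\in\R^{2k+1}$ after reweighting by the density
\[
1+\eps\Big(\cos\phi_1+a_0\sin\phi_1+\sum_{j<k}\cos(\phi_{j+1}-D\phi_j)\Big).
\]
In the coordinates $(x_0,r_je^{\mathrm i\theta_j})$, with the modified Bessel functions $I_l$, we have
\begin{align*}
F&=F_0(x_0,t)+\sum_jF_1(r_j,t)-\log(1+\eps\Psi),\qquad F_1(r,t)=\frac{r^2+9}{2t}-\log I_0(3r/t),\\
\Psi&=\iota_1(r_1)(\cos\theta_1+m_0\sin\theta_1)+\sum_{j<k}\iota_1(r_{j+1})\,\iota_D(r_j)\cos(\theta_{j+1}-D\theta_j).
\end{align*}
Here $\iota_l(r)=I_l(3r/t)/I_0(3r/t)$, and $F_0$ and $m_0$ are the energy and the posterior mean of the two-point factor.

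For $t\in[1,2]$, $F_0$ is strongly convex. Its minimiser satisfies $x_0=m_0=\frac12\tanh(\frac{x_0}{2t}+\frac12\log2)$, so it is not constant in $t$. Next, $F_1'(r)=\frac rt\big(1-\frac9t\,\omega(3r/t)\big)$, where
\[
\omega(s)=\frac{I_1(s)}{sI_0(s)}=\sum_l\frac2{s^2+j_l^2}
\]
and the $j_l$ are the positive zeros of the Bessel function $J_0$. Since $\omega$ decreases from $1/2$ to $0$ with $\omega'<0$ for $s>0$, $F_1$ has a non-degenerate minimiser $r(t)\in[c,C]$. The power series of $I_D$ gives $\iota_D(r(t))\ge D^{-CD}$.

At these values of $x_0$ and $r_j$, the function $\Psi$ is maximal at $\theta_j=D^{j-1}\arctan x_0(t)$. In the variables $\theta_1$ and $\theta_{j+1}-D\theta_j$ its Hessian is diagonal, so $-\nabla_\theta^2\Psi\succeq D^{-C_kD}\Id$. Near this curve, the map $(\partial_{x_0}F,\partial_rF,\eps^{-1}\partial_\theta F)$ is within $\eps D^{C_k}$ in $C^1$ of $(F_0',F_1',-\partial_\theta\Psi)$, whose Jacobian is block triangular.

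For $\eps=D^{-C_k'D}$ with $C_k'$ large, Lemma~\ref{lem:pert} gives a nearby curve of stationary points. Along it, the $(x_0,r)$ block of the Hessian of $F$ is at least $c$, the mixed block has norm at most $\eps D^{C_k}$, and the angular block is at least $\frac12\eps D^{-C_kD}$. So the curve is a $D^{-C_k''D}$-regular branch. Its energy is at most $Ck$. Its last angle changes by at least $cD^{k-1}$, so its length is at least $cD^{k-1}$.

Given $H$ and $\mu$, take $k=\lfloor H/C\rfloor$ and the largest $D$ with $D^{-C_k''D}\ge\mu$. As $\mu\to0$ the length is at least $(\log(1/\mu))^{k-1-o(1)}$, which proves the claim. \qed

\end{document}
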